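# The worst case of the HeRO algorithm for inducing defeasible logic theories from age-weighted precedents

Claude

*Autonomous unpublished manuscript*

**Abstract**

HeRO is a greedy heuristic that induces a defeasible logic theory from precedents. To follow a practice that changes over time, its designers propose weighting each precedent by the reciprocal of its age. We bound the number of rules that HeRO then returns on $N$ records with definite conclusions and integer ages at most $A$. The number is at most $N^2A$, and at most $2NA$ if ties are resolved in favour of the weakest position. The second bound is tight up to a constant factor when $A$ is bounded by a fixed power of $N$, and exponentially large ages can force $2^{\Omega(N)}$ rules. With ages written in binary, deciding whether the returned theory describes the training set is PSPACE-complete. The lower bounds and the hardness hold however ties are resolved, on datasets that five rules describe. They use records with incomplete facts, and this is necessary: on complete records HeRO returns at most $N$ rules, whatever the weights.

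*Keywords:* Defeasible Logic, Machine Learning, Greedy Algorithms, Local Search

## 1 Introduction

A theory induced from legal precedents is useful only if it is small enough for an expert to check. Johnston and Governatori (2003) showed that a consistent dataset can always be described by storing each precedent separately, and that finding a smallest describing theory is NP-hard. They therefore proposed HeRO, which starts from the empty theory and repeatedly inserts the rule that most improves accuracy. It produced very small theories in their experiments. For a body of law that evolves, they suggested that each record should count in inverse proportion to its age.

We ask what can be guaranteed for this algorithm. With equal weights, each iteration increases the number of correct records, so HeRO never returns more rules than there are records. With age weights this argument fails, because one rule can correct a recent case and spoil many old ones. Nor does integrality give a useful bound, since a signed sum of reciprocals of integers up to $A$ can be exponentially small in $A$.

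Our results concern $N$ records, each concluding $a$ or $\neg a$, with integer ages between $1$ and $A$.

- HeRO returns at most $N^2A$ rules, and at most $2NA$ if ties go to the weakest position. On complete records it returns at most $N$ (Section 3).
- On incomplete records it can be forced to return $\Omega(NA)$ rules when $A\le N^k$ for fixed $k$, and $\Omega(NA^{1-\varepsilon})$ rules when $A\le 2^{\delta N}$, where $\delta>0$ depends on $\varepsilon>0$. This holds however ties are resolved, and on datasets that five rules describe (Section 5).
- With ages in binary, it is PSPACE-complete to decide whether the output of HeRO describes its input (Section 5).

Unless NP = PSPACE, predicting the weighted heuristic is therefore harder than the NP-complete problem it was designed to avoid. The lower bounds and the hardness come from a single construction (Section 4), which makes HeRO execute a program.

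## 2 Defeasible Logic and HeRO

We use the single-step, totally ordered theories that HeRO constructs.

A *record* $d$ has a consistent set $F_d$ of literals, called its *facts*, a *conclusion* $\sigma_d\in\{a,\neg a\}$, and a *weight* $w(d)>0$. The variable $a$ does not occur in facts. A *dataset* is a finite set of records with distinct sets of facts. Its records are *complete* if each contains a literal for every variable that occurs in the facts of the dataset. Under *age weighting*, each record has a positive integer age, which other records may share, and its weight is the reciprocal of that age.

A *theory* is a list $r_1,\dots,r_n$ of defeasible rules $Q\Rightarrow\sigma$, from weakest to strongest. Such a rule *covers* $d$ if $Q\subseteq F_d$, and otherwise plays no part in reasoning about $d$. This is the convention in the proofs of Johnston and Governatori (2003). The strongest rule covering $d$ *governs* it, and the *rank* of $d$ is the index of that rule, or $0$ if there is none. A record is *right* if it is governed by a rule with its own conclusion, and *wrong* otherwise. The *error* of a theory is the total weight of the wrong records. A theory with error zero *describes* the dataset.

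An *insertion* at *position* $\pi\in\{0,\dots,n\}$ places a new rule immediately above the $\pi$ weakest rules. Position $n$ is the *top*. The insertion *captures* the records of rank at most $\pi$ that the new rule covers. It *corrects* the records that become right and *spoils* those that become wrong. Its *gain* is the weight corrected minus the weight spoiled, and its gain *on* a set of records counts only the members of that set. We can ignore defeaters, since they never correct a record with a definite conclusion.

HeRO starts from the empty theory and makes an insertion of greatest gain for as long as that gain is positive. We analyse this specification, independently of how the best insertion is found. A *run* is any sequence of iterations that it permits, so the number of rules returned is the length of the run. The set of right records never repeats, so every run is shorter than $2^N$.

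A run is *weakest-first* if it always chooses a best insertion of least position. The published search routine replaces its candidate only on a strict improvement, so this is how it resolves ties when positions are scanned upwards.

Two observations will be used repeatedly.

**(O1)** If $F_d\subseteq F_{d'}$, then the rank of $d'$ is at least the rank of $d$.

**(O2)** After the first iteration, HeRO never makes an insertion after which all records receive the same conclusion, because the first iteration already did at least that well. In particular, it never again inserts a rule with no premises at the top.

We call $d'$ an *exception* to $d$ if $F_d\subset F_{d'}$ and their conclusions differ. For example, $(\{resident, absent\},\neg grant)$ is an exception to $(\{resident\},grant)$. While one rule for $\neg grant$ governs both records, no insertion can correct the second without spoiling the first.

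## 3 Upper Bounds on Theory Size

We begin with two cases in which HeRO does no worse than storing the precedents.

**Theorem 1** *With equal weights, every run on $N$ records has length at most $\lfloor N/2\rfloor+1$. For each odd $N\ge5$ there is a dataset of $N$ complete records, described by three rules, on which every run has this length.*

*Proof.* The first iteration makes at least half of the records right, and each later iteration increases their number.

For the example, let $N=2n+1$ and use variables $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n,\gamma$. For $1\le i\le n$, the record $d_i$ concludes $a$ and makes exactly $\alpha_1,\dots,\alpha_n,\beta_i$ true. The record $d_i'$ concludes $\neg a$, and its facts differ from those of $d_i$ only in that $\alpha_i$ is false. One further record concludes $a$ and makes exactly $\beta_1,\dots,\beta_n,\gamma$ true. The rules $\emptyset\Rightarrow\neg a$, $\gamma\Rightarrow a$ and $\alpha_1,\dots,\alpha_n\Rightarrow a$ describe this dataset.

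The $n+1$ records for $a$ have no literal in common, so the first rule is $\emptyset\Rightarrow a$. Suppose that it still governs all of them. A rule covering both $d_i'$ and $d_j'$, with $i\ne j$, does not mention $\alpha_i$ and so also covers $d_i$. Hence a rule covering two or more records for $\neg a$ has no positive gain. The next iteration therefore corrects exactly one record and spoils none, and this happens $n$ times. □

**Theorem 2** *Suppose that no record has an exception, as is the case for complete records. Then, for any weights, every run has length at most $N$ and returns a describing theory.*

*Proof.* If $d$ is wrong, inserting $F_d\Rightarrow\sigma_d$ at the top gains at least $w(d)$. Let $w_1\le\dots\le w_N$ be the weights, and let $S_i=w_1+\dots+w_i$, with $S_0=0$. If the error lies in $(S_{i-1},S_i]$, then some wrong record weighs at least $w_i$. The next iteration thus brings the error down to at most $S_{i-1}$. □

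When exceptions are present, the best gain can be far smaller than any weight. The next theorem limits how often this can happen.

**Theorem 3** *Let $W$ be the total weight of $N$ records and $w_{\min}$ the least weight. Every run has length at most $NW/w_{\min}$, and every weakest-first run has length at most $2W/w_{\min}$. Under age weighting with ages at most $A$, these bounds are at most $N^2A$ and $2NA$.*

*Proof.* For each record $d$, let $U_d$ be the set of records whose facts include $F_d$, and let $E_d$ be the weight of the wrong records outside $U_d$. Let $E$ be the error.

Suppose that HeRO inserts $Q\Rightarrow\sigma$ at position $\pi$, with gain $g$, and let $g_d$ be its gain on $U_d$. Then $g_d$ is the gain of inserting $Q\cup F_d\Rightarrow\sigma$ at the same position, so $g_d\le g$. Since $E_d$ decreases by $g-g_d$, no $E_d$ ever increases.

Say that a record *changes* if it is corrected or spoiled. Let $v$ have inclusion-maximal facts among the records that change, so that $g_v=\pm w(v)$. If $v$ is corrected, $E$ decreases by $g\ge w(v)$. If $v$ is spoiled, $E_v$ decreases by $g+w(v)$. Every iteration therefore reduces $E+\sum_dE_d$ by at least $w_{\min}$. Initially this quantity is at most
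$$W+\sum_d\bigl(W-w(d)\bigr)=NW,$$
which proves the first bound.

In a weakest-first run, some record of rank exactly $\pi$ changes, since otherwise the same rule would have the same gain at a lower position. By (O1) we can choose $v$ to have rank $\pi$. If $v$ is corrected, then $g\ge w_{\min}$ as before.

If $v$ is spoiled, the new rule contradicts $r_\pi$, so every captured record of rank $\pi$ changes. The new rule covers all of $U_v$. By (O1) and the maximality of $v$, every other member of $U_v$ is therefore governed by a rule stronger than the new one. Inserting $F_v\Rightarrow\sigma_v$ immediately above the new rule would capture only $v$, and would gain $w(v)$.

Thus an iteration of gain less than $w_{\min}$ is always followed by one of gain at least $w_{\min}$. There are at most $W/w_{\min}$ iterations of the latter kind, which proves the second bound. Under age weighting, $W\le N$ and $w_{\min}\ge1/A$. □

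## 4 A Dataset that Runs a Program

A *program* has a finite set of *flags*, with positive integer weights, and a finite set of *instructions*, one of which is called *stop*. Each instruction $I$ has

- a set $G(I)$ of flags, its *guard*,
- a set $O(I)$ of flags, its *output*, and
- a set $R(I)$ of instructions that it *recharges*.

The relation $J\in R(I)$ must be acyclic. In particular, $I\notin R(I)$.

Initially all instructions are *charged* and a specified set of flags is *raised*. The *score* of an instruction is the weight of the raised flags in its guard. A *step* executes a charged instruction $I$ of greatest score. It lowers the flags in $G(I)$, then raises those in $O(I)$, discharges $I$, and charges the members of $R(I)$. An *execution* continues until *stop* has been executed.

A program is *regular with bound* $\lambda$, a positive integer, if every execution satisfies three conditions.

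**(P1)** Until *stop* is executed, some charged instruction has positive score. The greatest such score exceeds the weight of the raised flags in $G(J)\cap G(K)$, for any two distinct instructions $J,K$, charged or not.

**(P2)** Each flag weighs less than $\lambda$, and so does the set of raised flags at every moment.

**(P3)** No flag remains raised after *stop*.

**Theorem 4** *Take a regular program with bound $\lambda$, and positive integers $\omega_I$ such that, for every instruction $I$,*
$$\omega_I\ \ge\ 8\lambda+18\sum_{J\in R(I)}\omega_J. \tag{1}$$
*Let $M=15\cdot\#\text{instructions}+\#\text{flags}+1$. One can construct in polynomial time a dataset of $20M$ records with the following properties.*

1. *Each weight is a flag weight or one of $\lambda,2\lambda,4\lambda,\omega_I,2\omega_I$.*
2. *A theory of five rules describes the dataset.*
3. *For every run of HeRO there is an execution, of $t$ steps say, such that the run has length $6t+3$. The returned theory describes the dataset if and only if this execution leaves no instruction charged.*

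The construction stores error in records that are protected by exceptions of equal weight. While the program runs, each rule that HeRO inserts leaves two wrong records that are best corrected together. The facts they share determine the next rule, and that rule has whatever further effects we have chosen.

*Proof.* All facts will be positive literals. We say that a record *holds* the variables among its facts.

**Records.** A *cell* of *sign* $\sigma$ and *scale* $\omega$ consists of four records $b,c,e,f$, of weights $2\omega,2\omega,\omega,\omega$ respectively. The records $c,e$ conclude $\sigma$, and $b,f$ conclude the complement of $\sigma$. A cell is *positive* if $\sigma=a$ and *negative* otherwise. We write $bcf(C)$, $ef(C)$ and so on for subsets of a cell $C$.

Each instruction $I$ has three cells of scale $\omega_I$, of which $C_1^I$ and $C_3^I$ are negative and $C_2^I$ is positive. It also has a record $x^I$ of weight $4\lambda$ concluding $a$, and records $y^I,z^I$ of weight $2\lambda$ concluding $\neg a$. Each flag is a record of its own weight concluding $a$. There is one record $u$ of weight $\lambda$ concluding $a$. These are the $M$ *ordinary* records.

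We add five groups of *ballast* records, in which every record has weight $\mu=2\max_I\omega_I$. The groups $Z_1,Z_2$ conclude $a$ and have sizes $6M,3M$. The groups $Z_0,Z_3,Z_4$ conclude $\neg a$ and have sizes $8M,M,M$.

**Facts.** Table 1 lists the holders of each variable. For $I=stop$, we omit $y^I$ from the holders of $p_2^I$, and $z^I$ from the holders of $p_4^I$.

| Variable | Holders | Further holders, for each $J\in R(I)$ |
|---|---|---|
| $p_0^I$ | $u$, $G(I)$, $bcf(C_1^I)$ | |
| $p_1^I$ | $cef(C_1^I)$, $bcf(C_2^I)$, $x^I$, $O(I)$ | $bcf(C_1^J)$, $bcf(C_3^J)$ |
| $p_2^I$ | $f(C_1^I)$, $cef(C_2^I)$, $bcf(C_3^I)$, $y^I$ | $ef(C_1^J)$, $ef(C_3^J)$, $bcf(C_2^J)$ |
| $p_3^I$ | $f(C_2^I)$, $cef(C_3^I)$ | $ef(C_2^J)$ |
| $p_4^I$ | $f(C_3^I)$, $x^I$, $z^I$ | |
| $p_5^I$ | $y^I$, $z^I$, $u$ | |
| $s_1$ | $Z_1$, $Z_3$, all $x^I$, the flags not initially raised | |
| $s_2$ | $Z_2$, $Z_4$, $ef$ of negative cells, $bcf$ of positive cells | |
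| $s_3$ | $Z_3$, $Z_4$, $ef$ of positive cells, $u$ | |
| $t_1$ | $Z_0$, $Z_3$, all $z^I$, $ef$ of negative cells, $bcf$ of positive cells | |
| $t_2$ | $cf$ of positive cells | |
| $t_3$ | $Z_4$, all $y^I$, $cf$ of negative cells, $f$ of positive cells | |
| $t_4$ | $f$ of negative cells | |

Table 1: The Facts of the Dataset

To make the sets of facts distinct, each record also holds a new variable, its *tag*. Within a cell, $c$ holds the tag of $b$ as well, and $f$ holds all four tags. No other tags are shared. In every cell we then have
$$F_b\subset F_c\subset F_f\qquad\text{and}\qquad F_e\subset F_f. \tag{2}$$

Property 1 is immediate. The last four rows of the table show that the dataset is described by the following theory, listed from weakest to strongest:
$$\emptyset\Rightarrow a,\qquad t_1\Rightarrow\neg a,\qquad t_2\Rightarrow a,\qquad t_3\Rightarrow\neg a,\qquad t_4\Rightarrow a.$$
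It remains to prove property 3.

**Forcing a rule.** Table 2 is read off from Table 1. It lists the variables, other than tags, that certain pairs of records can hold. Here $K$ ranges over the instructions with $I\in R(K)$, so $K\ne I$.

| First record | Second record | Shared |
|---|---|---|
| $c(C_1^I)$: $p_0^I,p_1^I,p_1^K,t_3$ | $e(C_1^I)$: $p_1^I,p_2^K,s_2,t_1$ | $p_1^I$ |
| $c(C_2^I)$: $p_1^I,p_2^I,p_2^K,s_2,t_1,t_2$ | $e(C_2^I)$: $p_2^I,p_3^K,s_3$ | $p_2^I$ |
| $c(C_3^I)$: $p_2^I,p_3^I,p_1^K,t_3$ | $e(C_3^I)$: $p_3^I,p_2^K,s_2,t_1$ | $p_3^I$ |
| $f(C_3^I)$: $p_2^I,p_3^I,p_4^I,p_1^K,p_2^K,s_2,t_1,t_3,t_4$ | $x^I$: $p_1^I,p_4^I,s_1$ | $p_4^I$ |
| $z^I$: $p_4^I,p_5^I,t_1$ | $y^I$: $p_2^I,p_5^I,t_3$ | $p_5^I$ |
| a member of $Z_3$: $s_1,s_3,t_1$ | a member of $Z_4$: $s_2,s_3,t_3$ | $s_3$ |

Table 2: Pairs of Records that Share One Variable

Suppose that HeRO corrects both records of such a pair in one iteration, and that one of them was governed by the strongest rule. The insertion must then be at the top. By (O2) its set of premises is nonempty, so it consists of the shared variable alone. In this situation we say that the pair *forces* the rule.

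**States.** A cell is *empty* if its four records are right. It is *loaded* if $b,c$ are governed by a common rule, $e,f$ are governed by a common rule, and exactly $b$ and $e$ are wrong. By (2), an insertion that corrects $b$ in a loaded cell spoils $c$, and one that corrects $e$ spoils $f$. Hence *no insertion has positive gain on an empty or loaded cell*.

A theory *represents* a state of the program if

- the cells of charged instructions are loaded, and all other cells are empty,
- the wrong records outside cells are exactly $u$ and the raised flags, and
- $u$ is governed by the strongest rule.

**The first four iterations.** The ordinary records weigh less than $M\mu$ in total, so the gains of any two insertions on them differ by less than $M\mu$. An insertion cannot be best if another gains at least $M\mu$ more on the ballast.

1. The records for $\neg a$ weigh at least $10M\mu$, and those for $a$ weigh less. The first rule therefore concludes $\neg a$ and covers all the records for $\neg a$. Members of $Z_0$ share no variable with members of $Z_4$, so the rule is $\emptyset\Rightarrow\neg a$.

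2. The wrong ballast is now $Z_1\cup Z_2$. At the top, $s_1\Rightarrow a$ gains $5M\mu$ on the ballast. An insertion correcting at most one member of $Z_1$ gains at most $(3M+1)\mu\le4M\mu$ there. Two members of $Z_1$ share only $s_1$, so by (O2) HeRO inserts $s_1\Rightarrow a$ at the top.

3. The wrong ballast is $Z_2\cup Z_3$. Anywhere above the first rule, $s_2\Rightarrow a$ gains $2M\mu$ on the ballast. An insertion correcting at most one member of $Z_2$ gains at most $M\mu$ there, since it cannot correct members of both groups. Two members of $Z_2$ share only $s_2$, and (O2) excludes $\emptyset\Rightarrow a$ at both available positions. So HeRO inserts $s_2\Rightarrow a$. No record holds both $s_1$ and $s_2$, so this rule captures all its holders in either position.

4. The wrong ballast is $Z_3\cup Z_4$, and the strongest rule governs one of these groups. At the top, $s_3\Rightarrow\neg a$ gains $2M\mu$ on the ballast. An insertion that misses one of the groups gains at most $M\mu$ there. The last pair of Table 2 therefore forces $s_3\Rightarrow\neg a$.

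By Table 1, the theory now represents the initial state.

Suppose that the theory represents a state in which *stop* has not been executed. We show that HeRO selects an instruction $I$ that the program may execute. It then inserts at the top, in order, the rules
$$p_0^I\Rightarrow a,\quad p_1^I\Rightarrow\neg a,\quad p_2^I\Rightarrow a,\quad p_3^I\Rightarrow\neg a,\quad p_4^I\Rightarrow a,\quad p_5^I\Rightarrow\neg a,$$
omitting the last if $I=stop$. We call these the *intended* insertions of phases $0$ to $5$.

**Phase 0.** Let $\theta>0$ be the greatest score of a charged instruction. If $J$ is charged, inserting $p_0^J\Rightarrow a$ at the top has gain zero on $C_1^J$. Its total gain is therefore $\lambda$ plus the score of $J$, and a best insertion gains at least $\lambda+\theta$.

By (P2), a best insertion must correct both $u$ and a flag. It is thus at the top, and its premises form a nonempty set of variables shared by $u$ and a flag. All such variables have the form $p_0^J$.

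A rule with two premises $p_0^J,p_0^K$ covers only $u$ and members of $G(J)\cap G(K)$, so by (P1) it gains less than $\lambda+\theta$. If $J$ is not charged, $p_0^J\Rightarrow a$ gains less than $2\lambda-2\omega_J<0$. Hence HeRO inserts $p_0^I\Rightarrow a$ for a charged instruction $I$ of score $\theta$. Write $\omega=\omega_I$.

**Phases $j=1,2,3$.** At the start of phase $j$, the preceding intended insertions have left the cells of $I$ as follows.

- In $C_j^I$, exactly $c$ and $e$ are wrong, and the strongest rule governs $c$ and $f$.
- If $j>1$, then only $f$ is wrong in $C_{j-1}^I$.
- The remaining cells of $I$ are loaded if their index exceeds $j$, and empty otherwise.

Call a record *minor* if it is a flag, is $x^I$ or $y^I$, or belongs to a cell of some $J\in R(I)$. Call all other records *major*. Every major record outside the cells of $I$ is right or belongs to a loaded cell. Let $\eta=0$ if $j=1$, and $\eta=\omega$ otherwise.

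The intended insertion gains $\eta$ on the preceding cell, $2\omega+\omega-\omega=2\omega$ on $C_j^I$, and zero on the following cell if there is one. Its gain on the major records is $\eta+2\omega$.

Now consider an insertion that does not correct both $c$ and $e$ in $C_j^I$. If it corrects $c$, then by (2) it spoils $f$. If it does not correct $c$, the most it can do in that cell is correct $e$. Either way it gains at most $\omega$ on $C_j^I$, and so at most $\eta+\omega$ on the major records.

On the minor records, it can outperform the intended insertion by at most the weight of the minor records that the intended insertion leaves wrong. The flags among these are the ones raised after $I$ is executed. By (P2) and (1), this weight is less than
$$\lambda+4\lambda+2\lambda+18\sum_{J\in R(I)}\omega_J\ <\ \omega.$$
So the intended insertion is strictly better, and its gain is positive. Every best insertion therefore corrects both $c$ and $e$, and this pair forces the intended rule.

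After phase 3, the cells $C_1^I,C_2^I$ are empty and only $f$ is wrong in $C_3^I$. In each cell of each $J\in R(I)$, the records $b,c,f$ have been captured by a rule with the sign of the cell, and then $e,f$ by a rule with the opposite sign. These cells are now loaded, whatever their earlier state.

**Phase 4.** Outside loaded cells, the wrong records are $f(C_3^I)$, $x^I$, the raised flags and, unless $I=stop$, $y^I$. The strongest rule governs $f(C_3^I)$. The intended insertion gains at least $\omega+4\lambda-2\lambda=\omega+2\lambda$.

A rule for $\neg a$ gains at most $2\lambda$. A rule for $a$ that fails to correct both $f(C_3^I)$ and $x^I$ gains less than $\omega+\lambda$. So these two records force the intended rule.

If $I=stop$, then by (P3) all remaining wrong records lie in loaded cells, and HeRO halts. Its theory describes the dataset exactly when no instruction is charged.

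**Phase 5.** If $I\ne stop$, the wrong records outside loaded cells are $y^I$, $z^I$ and the raised flags. The strongest rule governs $z^I$. The intended insertion gains $3\lambda$, while an insertion that fails to correct both $y^I$ and $z^I$ gains at most $2\lambda$. This pair forces the intended rule, which spoils $u$.

The theory now represents the state reached by executing $I$. By induction, the run follows an execution. It uses four initial iterations, five for *stop*, and six for every other step, making $6t+3$ in all. □

## 5 Lower Bounds and the Complexity of Prediction

We first apply Theorem 4 to a counter. Let $n_1,\dots,n_L$ be powers of two, where $1$ is allowed. For each *level* $\ell=1,\dots,L$ and each $i=1,\dots,n_\ell$, the counter has an instruction $(\ell,i)$ and a flag $\varphi_{\ell,i}$ of weight $2^{L-\ell+1}$. This instruction

- has guard $\{\varphi_{\ell,i}\}$,
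- outputs whichever of $\varphi_{\ell,i+1}$ and $\varphi_{\ell-1,1}$ exist, and
- recharges all instructions of level $\ell-1$.

The instruction *stop* has a flag of weight $1$ as its guard, and outputs and recharges nothing. That flag and $\varphi_{L,1}$ are initially raised.

Suppose that level $\ell$ is fully charged and that $\varphi_{\ell,1}$ is the only raised flag of levels $1,\dots,\ell$. Lower levels have heavier flags. By induction on $\ell$, the program therefore makes a *pass* through level $\ell$: it executes $(\ell,1),\dots,(\ell,n_\ell)$ in order, each followed by a pass through level $\ell-1$ if $\ell>1$. Afterwards, levels $1,\dots,\ell$ have no raised flag and no charged instruction. The whole execution is one pass through level $L$, followed by *stop*.

The guards are disjoint, and at most one flag of each level is raised at a time. So the counter is regular with bound $\lambda=2^{L+1}$. To satisfy (1), give scale $8\lambda$ to *stop* and to level $1$, and give level $\ell+1$ a scale $32n_\ell$ times that of level $\ell$.

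Put $B=n_1\cdots n_{L-1}$. All weights in the resulting dataset are powers of two, and the largest is $\mu=64^LB$. Giving each record $d$ the age $\mu/w(d)$ multiplies all weights by the same factor, which does not affect HeRO. The dataset has $320\sum_\ell n_\ell+340$ records, and we obtain
$$\text{records}\le660\sum_\ell n_\ell,\qquad \text{ages}\le64^LB,\qquad \text{length of every run}>6\,n_LB. \tag{3}$$

**Theorem 5** *In each case below there is an age-weighted dataset of at most $N$ possibly incomplete records, with integer ages at most $A$, that is described by at most five rules and on which every run of HeRO returns the stated number of rules.*

1. *For each positive integer $k$ there is a $\delta>0$ such that, whenever $1\le A\le N^k$, the number is at least $\delta NA$.*
2. *For each $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, whenever $1\le A\le2^{\delta N}$, the number is at least $\delta NA^{1-\varepsilon}$.*

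*In particular, exponentially large ages can force $2^{\Omega(N)}$ rules.*

*Proof.* With all ages equal to $1$ we can force at least $N/4$ rules, using Theorem 1, or a single record if $N<5$. This settles all cases in which $A$ is bounded by a constant depending on $k$ or $\varepsilon$. We may therefore assume that $A$, and hence $N$, is sufficiently large.

Let $n_L$ be the largest power of two not exceeding $N/1320$. By (3), the dataset has at most $N$ records provided that
$$n_1+\dots+n_{L-1}\le n_L. \tag{4}$$

For part 1, take $L=k+2$, and let $B$ be the largest power of two with $64^LB\le A$. Write $B$ as a product of $k+1$ powers of two, each at most $2B^{1/(k+1)}\le2N^{k/(k+1)}$. Then (4) holds for large $N$, and every run is longer than
$$6\cdot\frac{N}{2640}\cdot\frac{A}{2\cdot64^{k+2}}.$$

For part 2, fix a power of two $q$ with $q\ge(64q)^{1-\varepsilon}$. Let $L$ be the largest integer with $64(64q)^{L-1}\le A$, and take $n_1=\dots=n_{L-1}=q$. Since $L-1\le\log_2A\le\delta N$, condition (4) holds if $\delta\le1/(2640q)$. The ages are at most $A$, and
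$$B=q^{L-1}\ge(64q)^{(L-1)(1-\varepsilon)}\ge\frac{A^{1-\varepsilon}}{4096q}.$$
The result follows from (3), after decreasing $\delta$ if necessary. □

Together, Theorems 3 and 5 show that the worst-case length of a weakest-first run is $\Theta(NA)$ when $A\le N^k$ for fixed $k$. Since all weights in the counter are powers of two, the construction also applies to geometric forgetting, in which a record has weight $2^{-\text{age}}$. There, ages of size $O(N)$ already force $2^{\Omega(N)}$ rules.

We next consider whether the outcome of so long a run could be found by some shortcut. We call this the HeRO Prediction Problem.

**Input** An age-weighted dataset, with ages written in binary.

**Problem** Does the theory returned by HeRO describe the dataset?

For definiteness, ties are resolved by least position and then by the lexicographic order of rules.

**Theorem 6** *The HeRO Prediction Problem is PSPACE-complete. It remains PSPACE-hard however ties are resolved, even on datasets described by five rules.*

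*Proof.* The weakest-first run always inserts at position $0$ or immediately above a rule that governs some record. Deleting the rules that govern no record thus affects neither its choices nor the conclusions it assigns to records. We can simulate the run while keeping at most $N$ rules, enumerating all insertions at each iteration and comparing their gains exactly. This takes polynomial space.

For hardness, fix a language in PSPACE and an input. Take a deterministic one-tape machine for the language that uses squares $1,\dots,S$, where $S$ is polynomial in the input length. We may assume that it halts in state *yes* or *no*, with a blank tape and its head on square $1$. Choose a polynomially bounded $L$ such that $2^L$ exceeds its running time plus $S$, and put $\Delta=L+4$.

We build a program from the following parts. Outputs and recharge sets not mentioned are empty.

- The *machine flags* are $head(q,i)$ and $tape(i,\tau)$, for states $q$, squares $i$ and symbols $\tau$. Each has weight $\Delta$. Those describing the initial configuration are initially raised.
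- For each transition from state $q$ on symbol $\tau$ at square $i$ that stays on the tape, there is an instruction with guard $\{head(q,i),tape(i,\tau)\}$. It outputs the new head flag and the new tape flag of square $i$.
- For $q\in\{yes,no\}$ and each $i$, there is an instruction with guard $\{head(q,i),tape(i,blank)\}$. It outputs $head(q,i+1)$ if $i<S$. These instructions sweep away the flags of a halting configuration.
- The sweeping instruction for $yes$ and square $S$ is called *accept*. The other instructions introduced so far are *moves*. We add a private flag of weight $\Delta+3$ to the guard of each move.
- Each machine flag has a *cleaner*, an instruction whose guard consists of that flag and a private flag of weight $2$.
- The output of *accept* consists of all the private flags. None of them is initially raised.
- We include the counter with $n_1=\dots=n_L=2$, together with its *stop* instruction and initial flags. The weight of $\varphi_{\ell,i}$ is changed to $2\Delta-\ell$, which lies between $\Delta+4$ and $2\Delta-1$. Every instruction $(\ell,i)$ also recharges all the moves.

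The counter instructions are executed in the same relative order as before, and there are at least $2^L$ such steps.

During the computation and the sweep, exactly one move or *accept* has score $2\Delta$. All other instructions outside the counter have score at most $\Delta$. If the instruction of score $2\Delta$ is charged, it is executed. Otherwise it is a move, and the next counter instruction is executed and recharges it. Each step of the computation or sweep thus uses at most one counter step. The sweep ends with no machine flag raised and with the counter unfinished.

If the machine rejects, the counter then finishes and *stop* is executed. No flag remains raised, but *accept* is still charged.

If the machine accepts, the last step of the sweep executes *accept*, which is never recharged. The counter flags outweigh the private flags, so the counter finishes next, leaving all moves charged. Each charged move now has score at least $\Delta+3$, and each charged cleaner has score $2$ or $\Delta+2$. The program therefore executes every move once, then every cleaner once, and then *stop*. No flag remains raised and no instruction remains charged.

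To check (P1), note that two distinct guards share at most one flag, which is a machine flag. Whenever a machine flag is raised, some charged instruction has score greater than $\Delta$. Before the cleaning stage, this is the move, *accept* or counter instruction executed next. During the cleaning stage, it is the cleaner of that flag. The program is thus regular, with $\lambda$ equal to one more than the total weight of the flags.

Let $n$ be the number of instructions. We satisfy (1) by giving scale $8\lambda(19n)^\ell$ to the counter instructions of level $\ell$, and scale $8\lambda$ to all others. Theorem 4 yields a dataset whose integer weights have polynomially many bits. Give each record $d$ the age $P/w(d)$, where $P$ is the product of all the weights. This is a polynomial-time transformation, and every run of HeRO returns a describing theory if and only if the machine accepts. □

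The construction also survives two natural modifications of HeRO. First, every rule in the proof of Theorem 4 has at most one premise and can be placed at the top. Restricting the search to such insertions makes each iteration take polynomial time, but the exponential lower bound and the hardness remain. Second, deleting the rules that govern no record reduces the final theory to at most $N$ rules, but does not reduce the number of iterations.

## 6 Comparison with Other Approaches

The closest earlier work is that of Johnston and Governatori (2003), to whom the algorithm and the age weighting are due. Their complexity results concern smallest theories, and their evaluation of HeRO is experimental. We know of no earlier worst-case analysis of the weighted algorithm. Our results do not conflict with their experiments, which use equal weights and so fall under Theorem 1.

A totally ordered theory is a decision list in the sense of Rivest (1987). Hancock, Jiang, Li and Tromp (1996) showed that shortest consistent decision lists are hard to approximate. Hardness results of that kind cannot force an algorithm to use more rules than records, since one rule per record always suffices.

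Decision lists are also built by repeated insertion at the top in the Greedy Prepend Algorithm (Yuret & de la Maza 2006) and in the algorithms of Tosh and Hsu (2022) and Globus-Harris, Kearns and Roth (2022). The last two papers bound the number of iterations by accepting only improvements above a fixed threshold. HeRO has no threshold, and Theorem 3 relies instead on its ability to refine the premises of any rule.

Exponential lower bounds are known for the simplex method with the greatest-improvement rule (Jeroslow 1973), for $k$-means (Vattani 2011), and for steepest ascent on valued constraints (Cohen, Cooper, Kaznatcheev & Wallace 2020). We borrow from this literature the idea of heavy gadgets that repeatedly reset lighter ones, which is especially explicit in Vattani's construction. Theorem 6 is modelled on PSPACE-completeness results for the simplex method (Fearnley & Savani 2015) and for $k$-means (Roughgarden & Wang 2016). Its encoding of a machine by flags is the usual one for 1-safe Petri nets (Cheng, Esparza & Palsberg 1995).

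Results of this kind are often derived from completeness for the local search class PLS (Papadimitriou, Schäffer & Yannakakis 1990). That route is unsuitable here, because a theory of optimal accuracy is easy to find. Moreover, HeRO always starts from the empty theory and may choose among exponentially many rules at each iteration. The cells and forcing pairs of Section 4 are designed to control that choice.

## 7 Future Work

When ties are resolved arbitrarily and $A$ is polynomial in $N$, a factor of $N$ separates the bounds of Theorems 3 and 5. We do not know whether some way of resolving ties can produce runs of length $\Omega(N^2A)$.

Our datasets also depend on exact equalities between weights. It would be useful to know whether long runs survive small random changes to the ages, and whether the upper bounds extend to a version of HeRO that inserts defeaters for undecided precedents.

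## 8 Conclusions

Age weighting changes the worst case of HeRO when some precedents are exceptions to others. Without exceptions, the algorithm returns at most one rule per record. With them, and with ages bounded by a fixed power of $N$, a weakest-first run returns $\Theta(NA)$ rules in the worst case, even when five would suffice. With ages in binary, a run can be exponentially long, and deciding whether it ends in a describing theory is PSPACE-complete.
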